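# mmRank: Sharp Thresholds for Answering Multimedia Nearest Neighbor Queries by Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multimedia query is often answered by ranking the database features once for each query feature and merging the rankings with a voting rule such as the Borda count. Jafari, Nagarkar and Montaño noted that this gives no guarantee on the returned objects. To seek one by other means, they introduced the Γ-distance, the Γ-quantile of the distances between the features of two objects. We ask what the best possible voting rule could guarantee. The rule returns a list of objects, one of which should have Γ′-distance at most $c$ times the optimal Γ-distance. We determine the exact threshold for Γ′, for every Γ and $c$, in both Euclidean and general metric spaces. Below the threshold, a deterministic rule returns a list whose size is independent of the database, the query and the dimension. Above it, there are rankings on which no rule can discard even one object. For $c\ge3$ and $\Gamma<1/2$, coming within $\varepsilon$ of the threshold takes a list of size $2^{\Theta(1/\varepsilon)}$.

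## 1 Introduction

Images and sounds are commonly stored as collections of high-dimensional feature vectors. A standard way to search them is to run one nearest neighbor query per query feature, and then let the query features vote on the objects [2]. The vote uses only the positions of features in the result lists. The mmLSH index of Jafari et al. [1] drops the vote and instead estimates the fraction of feature pairs that are close.

**Motivation: Is the Borda Count at Fault, or Voting Itself?** The Γ-distance of [1] gives a yardstick against which any voting rule can be measured. A better rule than Borda might have a guarantee, especially if it may return a short list for exact re-ranking. It is also possible that rankings do not contain enough information. We show that an explicit threshold separates these two outcomes.

**Contributions of this Paper:** Define

$$
g(\Gamma)=\begin{cases}\Gamma/2,&0<\Gamma\le 1/2,\\[2pt] \big(\Gamma+\sqrt{2\Gamma-1}\big)/2,&1/2\le\Gamma\le1.\end{cases}
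$$

**Table 1.** The threshold for Γ′ at approximation ratio $c$.

| Feature space | $c=1$ | $1<c<3$ | $c\ge3$ |
|---|---|---|---|
| Euclidean, any dimension | $\Gamma^2/2$ | $\Gamma/2$ | $g(\Gamma)$ |
| Arbitrary metric | $\Gamma^2/2$ | $\Gamma^2/2$ | $g(\Gamma)$ |

- For Γ′ below the entry in Table 1, our deterministic rule *mmRank* succeeds with a list of bounded size (Theorem 1).
- For Γ′ above the entry, a deterministic rule must sometimes return the whole database. A randomized rule with success probability $p$ must return a $p$ fraction of it in expectation (Theorem 2).
- For $c\ge3$ and $\Gamma'=g(\Gamma)-\varepsilon$, the optimal list size is $2^{\Theta(1/\varepsilon)}$ when $\Gamma<1/2$. When $\Gamma>1/2$, size $O(\varepsilon^{-2}\log\varepsilon^{-1})$ suffices.
- A deterministic rule that returns one object can achieve a finite $c$ exactly when $\Gamma>1/2$ and $\Gamma'\le\Gamma^2$ (Theorem 3).

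All results are unconditional. None relies on the analysis in [1].

## 2 Related Work

Fagin et al. [3] used rank aggregation over random projections to search for single points. Anshelevich et al. [4] studied how well rankings approximate a percentile of the distances from voters to a candidate. This is our problem when each object has one feature and one object is returned. They showed that the ratio is unbounded below the median, and that Copeland's rule achieves 5 from the median on. Randomized rules for this objective are studied in [5]. In work on metric committees [6, 7], different voters may be served by different members. In our setting, one member of the list must be good on its own, and its features may be spread over the whole space.

**Dominating Sets in Elections:** Alon et al. [8] proved that the majority tournament of a bounded number of voters has a bounded dominating set. Charikar, Ramakrishnan and Wang [11], and independently Bourneuf et al. [12], removed the bound on the number of voters. They showed that $O(\varepsilon^{-2})$ candidates suffice for every other candidate to lose a $1/2-\varepsilon$ share of the vote to one of them. This is the positive side of Table 1 for $\Gamma=c=1$ and single-feature objects.

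Our Lemma 1 combines the sampling argument of [11] with a lottery of Charikar et al. [10, Lemma 1], and we claim no novelty for it. Lemma 2 combines the VC-dimension argument of [8] with the minimax method of [9, 10]. These tools use no geometry, and Theorem 2 shows that without geometry one cannot pass $\Gamma^2/2$. To our knowledge, the thresholds $\Gamma/2$ and $g(\Gamma)$, the jumps at $c=1$ and $c=3$, and the treatment of multi-feature objects are new.

## 3 Key Concepts and Problem Specification

Features lie in a metric space with distance $d$. An *object* is a finite nonempty collection of features, with repetitions allowed. An *instance* consists of a query object $Q$ and a database $\mathcal D=\{X_1,\dots,X_S\}$. Following [1], let $sim(Q,X,R)$ be the fraction of pairs in $Q\times X$ at distance at most $R$, and let

$$\Gamma dist(Q,X)=\min\{R\ge0: sim(Q,X,R)\ge\Gamma\}.$$

Each $q\in Q$ ranks all database features by nondecreasing distance, with ties broken arbitrarily. The *profile* consists of these rankings and the grouping of features into objects. A *rule* maps a profile to a list $\mathcal L\subseteq\mathcal D$. It knows the parameters below, but sees no coordinates or distances.

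**Definition 1 (Accuracy).** Fix $0<\Gamma'\le\Gamma\le1$ and $c\ge1$. An object $Y$ is *accurate* if
$$\Gamma' dist(Q,Y)\le c\cdot\min_{X\in\mathcal D}\Gamma dist(Q,X).$$
A rule is accurate if its list contains an accurate object on every instance.

For $\Gamma'=\Gamma$, an accurate object is a Γ-$c$-approximate nearest neighbor in the sense of [1].

## 4 mmRank

### 4.1 Key Definitions of mmRank

We first turn a ranking of features into rankings of objects.

**Definition 2 (Quantile Order).** For $q\in Q$ and $b\in[0,1]$, represent each object $X$ by its $\max(1,\lceil b|X|\rceil)$-th feature in the ranking of $q$. Write $Y\succeq_{q,b}X$ if the representative of $Y$ comes no later than that of $X$.

This is a linear order on $\mathcal D$, and it depends only on the profile. Given a radius $R$, let $f_X(q)$ be the fraction of the features of $X$ within $R$ of $q$. Then $sim(Q,X,R)$ is the average of $f_X$ over $Q$, and

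$$f_X(q)\ge b\ \text{ and }\ Y\succeq_{q,b}X\quad\Longrightarrow\quad f_Y(q)\ge b.\tag{1}$$

Indeed, for $b>0$ the representative of $X$ is within $R$ of $q$, so the first $\lceil b|Y|\rceil$ features of $Y$ are too.

**Definition 3 (Panels and Patterns).** A *panel* is a tuple $v=(q_1,\dots,q_t)\in Q^t$. A *pattern* is a pair $(a,b)$ of vectors in $[0,1]^t$. The panel *prefers* $Y$ to $X$ under $(a,b)$ if

$$\sum_{i:\;Y\succeq_{q_i,b_i}X}a_ib_i\ \ge\ \frac12\sum_{i}a_ib_i .$$

This relation need not be transitive. It is *complete*: for any $X$ and $Y$, possibly equal, the panel prefers at least one to the other.

**Definition 4 (Cover).** Let $(\succeq_v)_{v\in V}$ be a finite family of complete relations on $\mathcal D$, and let $D_v(X)=\{Y:Y\succeq_vX\}$. A list is a *δ-cover* if, for every $X$, it meets $D_v(X)$ for all but at most a $\delta$ fraction of the indices $v$.

### 4.2 Design of mmRank

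The rule cannot tell how far down each ranking the close features extend. It therefore tries a bounded number of patterns. Here $b_i$ guesses what fraction of the optimal object is close to $q_i$, and $a_i$ guesses what fraction of the query $q_i$ can speak for.

Let $G_t=\{0,1/t,\dots,1\}$. For $c>1$, let $\Lambda=1/(e^{-1}-e^{-c})$.

**Algorithm 1 (mmRank).** The input is a profile, $\Gamma$, an error $\varepsilon\in(0,1/2)$, and a mode.

- **Mode A.** Return the list of Lemma 1 for the orders $\succeq_{q,u}$, with $(q,u)$ uniform in $Q\times(0,1]$.
- **Mode B.** Set $t=\lceil2/\varepsilon\rceil$. Let $\mathcal P$ contain all patterns $(a,b)\in G_t^t\times G_t^t$ with $\sum a_i\le1$ and $\sum b_i\le1$. For each pattern, compute a $1/(4|\mathcal P|)$-cover of the preference relations of all panels. Return the union.
- **Mode C** (Euclidean features, $c>1$). Set $t=\lceil(1+16\Lambda)^2/\varepsilon^2\rceil$. Let $\mathcal P$ contain all patterns with $a=(1/t,\dots,1/t)$ and $b\in G_t^t$. Continue as in Mode B.
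- **Mode D** ($\Gamma>1/2$). Take the least $t$ with $\Gamma-1/t>1/2$ and $g(\Gamma-1/t)-1/t\ge g(\Gamma)-\varepsilon$. For each $b\in G_t$, compute a $1/t$-cover of the orders $(\succeq_{q,b})_{q\in Q}$. Return the union.

All covers are of the size given by Lemma 2. For fixed parameters, exhaustive search finds each required list in polynomial time.

### 4.3 Theoretical Analysis

**Theorem 1.** *Let $R=\min_X\Gamma dist(Q,X)$. In each mode, the list of mmRank contains an object $Y$ with the following guarantee.*

| Mode | Setting | Guarantee | List size |
|---|---|---|---|
| A | any metric | $sim(Q,Y,R)\ge\Gamma^2/2-\varepsilon$ | at most $\lceil2/\varepsilon^2\rceil$ |
| B | any metric | $sim(Q,Y,3R)\ge\Gamma/2-\varepsilon$ | $2^{O(1/\varepsilon)}$ |
| C | Euclidean, $c>1$ | $sim(Q,Y,cR)\ge\Gamma/2-\varepsilon$ | $2^{O_c(\varepsilon^{-2}\log\varepsilon^{-1})}$ |
| D | any metric, $\Gamma>1/2$ | $sim(Q,Y,3R)\ge g(\Gamma)-\varepsilon$ | $O_\Gamma(\varepsilon^{-2}\log\varepsilon^{-1})$ |

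The proof uses three lemmas. The first two rest on the following form of the minimax theorem, in which $\pi$ and $\sigma$ are distributions on $\mathcal D$.

> **(M)** Let $\Phi(\pi,X)$ be continuous and concave in $\pi$. If $\mathbb E_{X\sim\sigma}\Phi(\sigma,X)\ge\lambda$ for every $\sigma$, then some $\pi$ satisfies $\Phi(\pi,X)\ge\lambda$ for every $X$.

**Lemma 1** (after [10, 11]). *Let each point $v$ of a probability space $(V,\mu)$ carry a linear order $\succeq_v$ on $\mathcal D$, and let $\ell=\lceil2/\varepsilon^2\rceil$. There are objects $Y_1,\dots,Y_\ell$ such that, for every $X$ and every $\mathcal A\subseteq V$ with $\mu(\mathcal A)\ge\Gamma$,*

$$\frac1\ell\sum_{k}\mu\{v\in\mathcal A:Y_k\succeq_vX\}\ge\frac{\Gamma^2}2-\varepsilon .$$

*Proof.* Put $\Phi(\pi,X)=\int\min\{\pi(D_v(X)),\Gamma\}\,d\mu(v)$. Since $\succeq_v$ is linear, $\Pr_{X\sim\sigma}[\sigma(D_v(X))\le u]\le u$ for every $u\ge 0$. Hence
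$$\mathbb E_{X\sim\sigma}\Phi(\sigma,X)\ge\int_0^\Gamma(1-u)\,du=\Gamma-\Gamma^2/2.$$
Take $\pi$ from (M). The complement of $\mathcal A$ contributes at most $\Gamma(1-\Gamma)$ to $\Phi(\pi,X)$, so

$$\int_{\mathcal A}\pi(D_v(X))\,d\mu\ge\Gamma^2/2 .$$

Draw $Y_1,\dots,Y_\ell$ independently from $\pi$. Let $\hat\pi$ be their empirical distribution, and let $e_v=\max_X|\hat\pi(D_v(X))-\pi(D_v(X))|$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $\Pr[e_v>s]\le2e^{-2\ell s^2}$. Integrating gives $\mathbb Ee_v\le\sqrt{2/\ell}\le\varepsilon$. Some sample therefore has $\int e_v\,d\mu\le\varepsilon$, and this sample works for all $X$ and $\mathcal A$. ∎

**Lemma 2.** *Suppose that for every $v\in V$ the family $\{D_v(X):X\in\mathcal D\}$ has VC-dimension at most $h$, where $h\ge1$. Then for $0<\delta\le1/2$ there is a δ-cover of size $O(h\delta^{-1}\log\delta^{-1})$.*

*Proof.* Let $\gamma=\delta/5$ and $\Phi(\pi,X)=\mathbb E_v\min\{\pi(D_v(X))/\gamma,1\}$. Fix $\sigma$ and $v$, and let $B=\{X:\sigma(D_v(X))<\gamma\}$. Completeness gives

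$$\sigma(B)^2\le2\sum_{X\in B}\sigma(X)\,\sigma(D_v(X))\le2\gamma\,\sigma(B).$$

Thus $\sigma(B)\le2\gamma$, and (M) applies with $\lambda=1-2\gamma$. For the resulting $\pi$ and any $X$, Markov's inequality shows that $\pi(D_v(X))<\gamma/2$ for at most a $4\gamma$ fraction of the $v$.

Draw $O(h\gamma^{-1}\log\gamma^{-1})$ objects from $\pi$. For each $v$, the ε-net theorem [14] says that, with probability at least $1-\gamma$, the sample meets every set $D_v(X)$ of mass at least $\gamma/2$. Some sample has this property for all but a $\gamma$ fraction of the $v$. That sample is a $5\gamma$-cover. ∎

**Lemma 3.** *The list of Mode B or C has size $O(t\log t\cdot|\mathcal P|^2\log|\mathcal P|)$. Fix an object $X$ and a radius $R$. Suppose that at least half of the panels are each assigned a pattern $(a,b)\in\mathcal P$ with $b_i\le f_X(q_i)$ for all $i$. Then for one of these panels, with its assigned pattern, some $Y$ in the list satisfies*

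$$\sum_ia_if_Y(q_i)\ge\frac12\sum_ia_ib_i .$$

*Proof.* Fix a panel and a pattern. The intersection of $D_v(X)$ with a set of $m$ objects is determined by the positions of $X$ among them in $t$ linear orders. There are at most $(m+1)^t$ such intersections, so the VC-dimension is $O(t\log t)$. Lemma 2 gives the size bound.

For the given $X$, each of the $|\mathcal P|$ covers fails on at most a $1/(4|\mathcal P|)$ fraction of the panels. So some panel with an assigned pattern fails for none of them. Under its pattern, that panel prefers a listed object $Y$ to $X$. By (1), each index with $Y\succeq_{q_i,b_i}X$ has $f_Y(q_i)\ge b_i$. These indices carry at least half of $\sum a_ib_i$. ∎

*Proof of Theorem 1.* Let $X^*$ be an optimal object and write $f=f_{X^*}$, so that $\mathbb E_qf(q)\ge\Gamma$. We may assume $R>0$. If $R=0$, replace it by a positive number so small that all radii below are less than every nonzero distance in the instance.

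We will use one consequence of the triangle inequality repeatedly:

$$\text{query features that are pairwise more than }2R\text{ apart have }\textstyle\sum f(q)\le1.\tag{2}$$

This holds because no feature of $X^*$ is within $R$ of two of them.

**Mode A.** The set $\mathcal A=\{(q,u):u\le f(q)\}$ has measure at least $\Gamma$. By Lemma 1, some listed $Y$ satisfies $Y\succeq_{q,u}X^*$ on a subset of $\mathcal A$ of measure at least $\Gamma^2/2-\varepsilon$. By (1), $u\le f_Y(q)$ on this subset. The set of all pairs with $u\le f_Y(q)$ has measure $sim(Q,Y,R)$, which proves the claim.

**Mode B.** Fix an order of $Q$ by nonincreasing $f$. Given a panel, scan its distinct members in this order. Call a member a *leader* if it is more than $2R$ from all earlier leaders. Say that $q\in Q$ is *represented* if some leader within $2R$ of $q$ precedes or equals $q$. Every panel member is represented. Define the loss of the panel as

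$$\operatorname{loss}(v)=\mathbb E_q\big[f(q)\,\mathbf 1\{q\text{ is not represented}\}\big].$$

We bound its mean by a leave-one-out argument, as in the sampling lemma of [15]. Draw $q_1,\dots,q_{t+1}$ independently and uniformly from $Q$. Suppose that $q_i$ is not represented by the panel formed by the other $t$ draws. Then it occurs only once in the sample. It is also a leader of the full sample, since the two scans agree until $q_i$ is reached. By (2), the values $f(q_i)$ over all such $i$ sum to at most 1. Symmetry now gives

$$\mathbb E_v\operatorname{loss}(v)\le\frac1{t+1}.$$

By Markov's inequality, at least half of the panels have loss at most $2/t$.

Fix such a panel. Assign each represented $q$ to one leader that represents it. For the first occurrence $q_i$ of each leader, let $A_i$ be the fraction of $Q$ assigned to it, and let $B_i=f(q_i)$. At all other indices set $A_i=B_i=0$. Then $\sum A_i\le1$, and $\sum B_i\le1$ by (2). A leader's value of $f$ is at least that of each feature assigned to it, so $\sum A_iB_i\ge\Gamma-2/t$.

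Round $A_i$ and $B_i$ down to $a_i,b_i\in G_t$. Then $(a,b)\in\mathcal P$, and

$$\sum a_ib_i\ge\sum A_iB_i-\frac1t\sum(A_i+B_i)\ge\Gamma-\frac4t .$$

Take the panel and the object $Y$ supplied by Lemma 3. A feature within $R$ of a leader is within $3R$ of everything assigned to that leader. Therefore

$$sim(Q,Y,3R)\ge\sum_iA_if_Y(q_i)\ge\frac\Gamma2-\frac2t\ge\frac\Gamma2-\varepsilon .$$

Finally, $|\mathcal P|=\binom{2t}{t}^2\le16^t$, which gives the list size.

**Mode C.** The kernel $e^{-d(x,y)/R}$ is positive definite on Euclidean space [16]. Hence it equals $\langle\psi(x),\psi(y)\rangle$ for unit vectors $\psi(x)$ in a Hilbert space. Let $\varphi$ be 0 on $(-\infty,e^{-c}]$, 1 on $[e^{-1},\infty)$, and linear in between. It is $\Lambda$-Lipschitz. The function $F_y(q)=\varphi(\langle\psi(q),\psi(y)\rangle)$ satisfies

$$\mathbf 1\{d(q,y)\le R\}\le F_y(q)\le\mathbf 1\{d(q,y)\le cR\}.\tag{3}$$

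For a uniformly random panel, let $Z=\max_y\big|\frac1t\sum_iF_y(q_i)-\mathbb E_qF_y(q)\big|$, where $y$ ranges over the database features. Let $s_1,\dots,s_t$ be independent random signs. Symmetrization and the contraction inequality [17], which each cost a factor 2, give

$$\mathbb EZ\le4\Lambda\,\mathbb E\max_y\Big|\frac1t\sum_is_i\langle\psi(q_i),\psi(y)\rangle\Big|\le4\Lambda\,\mathbb E\Big\|\frac1t\sum_is_i\psi(q_i)\Big\|\le\frac{4\Lambda}{\sqrt t}.$$

So $Z\le16\Lambda/\sqrt t$ for at least three quarters of the panels. By Chebyshev's inequality, at least three quarters also satisfy $\frac1t\sum f(q_i)\ge\Gamma-1/\sqrt t$.

To each panel with both properties, assign $a_i=1/t$ and $b_i=\lfloor tf(q_i)\rfloor/t$. Take the panel and the object $Y$ supplied by Lemma 3. Averaging (3) over $y\in Y$ gives

$$sim(Q,Y,cR)\ge\frac1t\sum_if_Y(q_i)-Z\ge\frac12\Big(\Gamma-\frac1{\sqrt t}-\frac1t\Big)-\frac{16\Lambda}{\sqrt t}\ge\frac\Gamma2-\varepsilon .$$

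Here $|\mathcal P|=(t+1)^t$, which gives the list size.

**Mode D.** Let $H$ consist of the $\lfloor|Q|/t\rfloor+1$ query features with the largest values of $f$. Let $\beta=\min_Hf$ and $b=\lfloor t\beta\rfloor/t$. The set $H$ is more than a $1/t$ fraction of $Q$. So the cover for $b$ contains an object $Y$ with $Y\succeq_{q',b}X^*$ for some $q'\in H$. By (1), $f_Y(q')\ge b$.

Let $\alpha$ be the fraction of $Q$ within $2R$ of $q'$. By (2), every other query feature has $f\le1-\beta$. At most a $1/t$ fraction of $Q$ has $f>\beta$. With $\Gamma_0=\Gamma-1/t>1/2$, it follows that

$$\Gamma_0\le\alpha\beta+(1-\alpha)\min\{\beta,1-\beta\}.$$

This forces $\beta>1/2$, and it then rearranges to

$$(2\alpha-1)(2\beta-1)\ge2\Gamma_0-1>0.\tag{4}$$

Both factors are positive, so the inequality of arithmetic and geometric means gives

$$4\alpha\beta=1+(2\alpha-1)+(2\beta-1)+(2\alpha-1)(2\beta-1)\ge2\Gamma_0+2\sqrt{2\Gamma_0-1}=4g(\Gamma_0).$$

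Hence $sim(Q,Y,3R)\ge\alpha b\ge g(\Gamma_0)-1/t\ge g(\Gamma)-\varepsilon$.

The prefixes of a linear order have VC-dimension at most 1, so the list has size $O(t^2\log t)$. Since $g$ is Lipschitz near $\Gamma$, we have $t=O_\Gamma(1/\varepsilon)$. ∎

## 5 Worst-Case Evaluation

Call a profile *irreducible* if, for every $j$, it arises from an instance in which $X_j$ is the only accurate object. On such a profile, an accurate deterministic rule returns all $S$ objects. A randomized rule that succeeds with probability $p$ on every instance includes each object with probability at least $p$, so its expected list size is at least $pS$.

To show that $X_j$ is the only accurate object, it suffices to find a radius $R$ with

$$sim(Q,X_j,R)\ge\Gamma,\qquad sim(Q,X_i,cR)<\Gamma'\quad(i\ne j).\tag{5}$$

All fractions below are rational, so finite objects realize them. No construction has ties between features of different objects.

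### 5.1 Instances

**Theorem 2.** *Irreducible profiles exist for all sufficiently large $S$ in each of the following cases:*

1. *$\Gamma'>g(\Gamma)$ and $c$ is arbitrary, on the real line;*
2. *$\Gamma'>\Gamma/2$ and $c<3$, in the Euclidean plane;*
3. *$\Gamma'>\Gamma^2/2$, either with $c<3$ in a metric space or with $c=1$ in a Euclidean space.*

*Moreover, let $\Gamma<1/2$ and $\Gamma'=\Gamma/2-\varepsilon$, with $\varepsilon>0$ sufficiently small. For every $c$, there is an irreducible profile on the real line with $S=2^{\Omega_\Gamma(1/\varepsilon)}$.*

The instances on the line come from one construction. Distribute the query features and database features among *sites* $0,1,\dots,k$, with no query feature at site 0. Fix an order of the database features at each site. A *cut* selects a prefix, possibly empty, at each site.

**Lemma 4.** *For every $c\ge1$, all cuts can be realized by instances on the line that share one profile. In the instance for a cut, a query feature is within distance 1 of the selected features at its own site. It is at distance more than $c$ from all other database features.*

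*Proof.* Let $W=3(c+1)$, and place the query features of site $i$ at $2^iW$. Place the database features of that site at $2^iW$ plus offsets that increase strictly along the fixed order. The offsets lie in $(0,1]$ on the selected prefix and in $(c,c+1]$ after it. This gives the stated distances.

For fixed $i$, the numbers $|2^i-2^{i'}|W$ are distinct multiples of $W$, and $W>2(c+1)$. So each query feature ranks the database site by site, in an order that does not depend on the cut. Within a site, it follows the fixed order or its reverse, according to which side the site is on. ∎

*Proof of Theorem 2.*

**Case 1.** At site 1, order the features object by object as $X_1,\dots,X_S$. At site 2, use the reverse order. Cut $j$ ends both prefixes immediately after $X_j$. Thus $X_j$ is selected at both sites, and every other object is selected at exactly one. We verify (5) with $R=1$.

If $\Gamma\le1/2$, choose $\beta\in[\Gamma,1/2]$ with $\beta/2<\Gamma'$. Put half of $Q$ at each of the two sites. Each object has a $\beta$ fraction at each of them, and the rest at site 0. Then $X_j$ has similarity $\beta$, and every other object has similarity $\beta/2$.

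If $\Gamma>1/2$, let $\alpha_0=(1+\sqrt{2\Gamma-1})/2$. Then $\alpha_0^2=g(\Gamma)$ and $\alpha_0^2+(1-\alpha_0)^2=\Gamma$. Choose $\alpha\ge\alpha_0$ with $\alpha^2<\Gamma'$. Put an $\alpha$ fraction of $Q$, and of every object, at site 1, and the rest at site 2. Then $X_j$ has similarity $\alpha^2+(1-\alpha)^2\ge\Gamma$, and every other object has similarity at most $\alpha^2$.

**Case 2.** Choose $\beta\in[\Gamma,1]$ with $\beta/2<\Gamma'$, and choose $\eta>0$ with $c(1+\eta)<3-\eta$. The query consists of two points at distance 2. Object $X_i$ has a $\beta$ fraction of its features at a point $x_i$. Its other features sit at a distant point that is the same in all instances.

Let $\eta_i=\eta i/(S+1)$ and $\bar\eta_i=\eta-\eta_i$. In instance $j$, the distances from $x_i$ to the two query points are

$$(r_i,s_i)=\begin{cases}(1+\eta_i,\ 3-\eta_i),&i<j,\\(1+\eta_i,\ 1+\bar\eta_i),&i=j,\\(3-\bar\eta_i,\ 1+\bar\eta_i),&i>j.\end{cases}$$

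Such points exist in the plane because $|r_i-s_i|\le2\le r_i+s_i$. For every $j$, $r_i$ increases with $i$ and $s_i$ decreases, so the profile is always the same. At $R=1+\eta$, object $X_j$ has similarity $\beta$. At $cR$, every other object has similarity $\beta/2$. This is (5).

**Case 3.** Each object $X_i$ is a single feature $x_i$. There is one query feature for each of the $S!$ rankings. Let $m=\lceil\Gamma S\rceil$. In instance $j$, call $(q,x)$ *near* if $q$ ranks $x_j$ in its top $m$ positions and ranks $x$ no later than $x_j$. The near pairs of each $q$ form a prefix of its ranking.

The feature $x_j$ is near an $m/S\ge\Gamma$ fraction of $Q$. Every other feature is near a fraction

$$\frac{m(m-1)}{2S(S-1)},$$

which tends to $\Gamma^2/2$ and is less than $\Gamma'$ for large $S$. We now assign distances that increase strictly along each ranking.

For $c<3$, take $\eta$ as in Case 2. Give near pairs distances in $[1,1+\eta]$, and the other query–database pairs distances in $[3-\eta,3]$. Any two query features, and any two database features, are at distance 2. Every triangle has sides $2,u,u'$ with $u,u'\in[1,3]$, so this is a metric.

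For $c=1$, use instead the intervals $[1,1+\eta]$ and $(1+\eta,1+2\eta]$, and distance 1 for the remaining pairs. For small $\eta$ this is a perturbation of a regular simplex. Its Gram matrix is still positive definite, so the metric is Euclidean.

In both versions, (5) holds with $R=1+\eta$.

**The exponential bound.** Fix a rational $\kappa>0$ with $2\Gamma\le(1-\kappa)^2$. Let $m=\lceil\kappa^2/(64\varepsilon)\rceil-1$ and $\theta=\kappa^2/(8m)$, so that $\varepsilon<\theta/8$. For small $\varepsilon$ we also have $m\ge1$ and $\theta<\Gamma$.

By Hoeffding's inequality, a random word in $\{1,\dots,8\}^m$ agrees with a fixed word in more than $m/4$ positions with probability at most $e^{-m/32}$. Greedy selection therefore yields $S\ge e^{m/32}$ words that agree pairwise in at most $m/4$ positions. Give one word to each object.

Use the two oppositely ordered sites of Case 1, each holding a $(1-\kappa)/2$ fraction of $Q$. Add $8m$ sites, one for each pair of a position and a letter, each holding a $\kappa/(8m)$ fraction of $Q$. Choose $\beta$ with

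$$\Gamma-\theta\le(1-\kappa)\beta\le\Gamma-3\theta/4 .$$

Each object has a $\beta$ fraction at each of the first two sites, a $\kappa/m$ fraction at each of the $m$ sites named by its word, and the rest at site 0. This is possible because $2\beta+\kappa\le2\Gamma/(1-\kappa)+\kappa\le1$.

Cut $j$ treats the first two sites as before. It selects everything at the sites named by the word of $X_j$, and nothing at the other added sites. Then $X_j$ has similarity $(1-\kappa)\beta+\theta\ge\Gamma$. Every other object has similarity at most

$$\frac{(1-\kappa)\beta}2+\frac\theta4\le\frac\Gamma2-\frac\theta8<\Gamma'.$$

So (5) holds with $R=1$. ∎

Theorems 1 and 2 together establish every entry of Table 1, as well as the list size $2^{\Theta(1/\varepsilon)}$.

### 5.2 Returning a Single Object

**Theorem 3.** *If $\Gamma>1/2$ and $\Gamma'\le\Gamma^2$, then some deterministic rule returns a single accurate object with $c=11$ in every metric space. For all other $(\Gamma,\Gamma')$, no deterministic rule does so for any finite $c$, even on the line.*

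*Proof.* The rule is the uncovered-set argument of [4], applied to quantile orders. Form the majority tournament of the orders $\succeq_{q,\Gamma}$, breaking ties arbitrarily. Return an object $Y$ of maximum out-degree. It reaches every other object in at most two steps.

Define $X^*$, $R$ and $f$ as in Section 4.3. Let $q'$ maximize $f$, let $\beta=f(q')\ge\Gamma$, and let $\alpha$ be the fraction of $Q$ within $2R$ of $q'$. The derivation of (4), now with no exceptional features, gives $(2\alpha-1)(2\beta-1)\ge2\Gamma-1$. Hence $\alpha\ge\Gamma>1/2$.

Let $\rho_q(X)$ be the distance from $q$ to the $\lceil\Gamma|X|\rceil$-th closest feature of $X$. It is 1-Lipschitz in $q$, and $\rho_{q'}(X^*)\le R$. If $X'$ beats $X$ in the tournament, then $\rho_q(X')\le\rho_q(X)$ for at least half of $Q$, and so for some $q$ within $2R$ of $q'$. This implies $\rho_{q'}(X')\le\rho_{q'}(X)+4R$. Two steps give $\rho_{q'}(Y)\le9R$, and therefore $sim(Q,Y,11R)\ge\alpha\Gamma\ge\Gamma^2$.

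For the converse, we give irreducible profiles with two objects. If $\Gamma\le1/2$, apply Lemma 4 with half of $Q$ and all of $X_j$ at site $j$, for $j=1,2$. Cut $j$ selects only $X_j$. The two similarities are $1/2$ and 0.

If $\Gamma'>\Gamma^2$, choose $\beta\in[\Gamma,1)$ with $\beta^2<\Gamma'$. Place three groups from left to right on the positive axis: a $\beta$ fraction of $X_1$, all of $X_2$, and the rest of $X_1$. Every query feature on the nonpositive axis ranks them in this order.

- In the first instance, $Q$ is at 0, the first group lies in $(0,1]$, and the others lie beyond $c$. The similarities of $X_1$ and $X_2$ are $\beta$ and 0.
- In the second instance, a $\beta$ fraction of $Q$ is at 0 and the rest is at $-c-1$. The first two groups lie in $(0,1]$, and the third lies beyond $c$. The similarities are $\beta^2$ and $\beta$.

Both instances satisfy (5) with $R=1$. ∎

### 5.3 Discussion of the Results

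**Effect of Γ:** We have $g(\Gamma)<\Gamma$ whenever $\Gamma<1$. In that range, no voting rule can discard an object from every profile and still guarantee a Γ-$c$-approximate nearest neighbor in the sense of [1], however large $c$ is. The unavoidable loss is a factor of two for $\Gamma\le1/2$, and it is small near 1. For example, $g(0.9)>0.897$.

**Effect of the Metric:** Mode C uses only the positive definiteness of $e^{-d/R}$. It therefore also applies to the $\ell_1$ and Hamming distances, and so to binary descriptors.

**Effect of Truncating the Rankings:** The Borda pipeline in [1] reads only the top $k'$ entries of each ranking. For $k'\le S$, no rule can safely discard an object, whatever $\Gamma'$ and $c$ are. To see this, take one query feature and objects with more than $1/\Gamma'$ features each. Fill the first $S$ positions with one feature from each object, all within distance 1. In instance $j$, the remaining features of $X_j$ come next, also within distance 1, and all others lie beyond $c$. The visible prefix never changes, and (5) holds.

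## 6 Conclusion

We determined what rank aggregation can guarantee under the Γ-distance. The required list size jumps from a constant to the whole database at the thresholds of Table 1. Allowing a ratio beyond 3 never raises the threshold, and in Euclidean space any ratio above 1 raises it from $\Gamma^2/2$ to $\Gamma/2$. Our rules read entire rankings, and their lists can be large, so they describe what rankings reveal and are not a practical index. We leave open the optimal list size for Euclidean features when $1<c<3$, and the best constant in Theorem 3.
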